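# Optimal sample size for learning local directed acyclic graphs from stationary multivariate time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local algorithms for multivariate time series recover the directed acyclic graph (DAG) around a target variable when all their conditional independence tests are correct. For stationary Gaussian DAG models, we replace this assumption by an explicit sample size. Suppose there are $p$ series, the lag is fixed, the sparsity is $k$, and the partial correlations needed near the target are at least $\lambda$. If the contemporaneous Markov blankets near the target have size $O(\log p)$, then a sample size of order

$$\frac{\log p}{\lambda^2}+\frac{k^2+k\log p}{\lambda}$$

suffices to recover the local edges and all their identifiable directions. The bound involves no mixing rate, stability margin or condition number, and it holds for one long series as well as for many short ones. For a single series we prove a matching lower bound against all procedures. The term $k^2/\lambda$ is absent for independent observations and is the cost of unrestricted serial dependence.

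## 1. Introduction

Time course experiments are often run to find the direct causes and effects of one variable, such as a transcription factor, among very many. To plan such an experiment, one must know how long to observe the system. This is difficult because successive observations are dependent, and the strength of that dependence is rarely known.

Deng, Geng and Li (2013) introduced the tsPCD-PCD algorithm for learning the local DAG of a stationary series. Their main theorem states that it finds the edges within a given depth of the target and orients them as in the Markov equivalence class. The theorem assumes faithfulness and that every conditional independence is inferred correctly. They left open how large a sample is needed. Later work has improved the search [Wang et al. (2014), Runge (2020)] and has allowed background knowledge [Zheng, Liu and He (2024)] or latent variables [Li et al. (2026)]. These correctness theorems also assume correct tests.

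For independent observations, Kalisch and Bühlmann (2007) proved high-dimensional consistency of the PC algorithm. Gao, Wang and Aragam (2025) give optimal sample sizes for poly-forests, of order $\lambda^{-2}\log p$ in the Gaussian case. For time series, the bounds of Basu and Michailidis (2015) depend on the extremes of the spectral density. Those of Fattahi, Matni and Sojoudi (2019) depend on a stability margin, and these authors ask whether this is necessary. The closest optimality result is that of Veedu, Deka and Salapaka (2024), who obtain the order $k\log(p/k)$ for dynamical DAGs. They assume equal noise spectra, a spectral density bounded above and below, and geometrically decaying autocovariances.

Martingale methods avoid mixing rates but usually leave a log-determinant that depends on the model [Simchowitz et al. (2018)]. For general predictable regressors in two or more dimensions, no nontrivial scale-invariant bound exists [Chen et al. (2026)]. Tirukkonda and Dasarathy (2026) remove condition numbers for undirected graphs observed through Glauber dynamics, using its single-site updates.

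In this paper we obtain the conclusion of the theorem of Deng, Geng and Li from a finite sample, for Gaussian DAG models. Faithfulness is required only for certain pairs near the target. The sample size does not depend on how slowly the process mixes, and it is optimal up to a constant jointly in $p$, $k$ and $\lambda$. The graphical search follows earlier work. Our contributions are a test whose accuracy is uniform over sparse stationary Gaussian models, and the matching lower bound.

Section 2 gives the algorithm and the main theorem. Section 3 develops the test, Section 4 states the lower bound, and Section 5 discusses the scope of the results. All proofs are in the supplementary material at the end. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $0<\delta\le1/2$.

## 2. Learning a local structure from a finite sample

### 2.1. Model, data and notation

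Let $p\ge2$ and $q\ge1$. Let $(X_t)_{t\in\mathbb Z}$ be a centered stationary Gaussian process in $\mathbb R^p$ with

$$X_t=\sum_{l=0}^qB_lX_{t-l}+\varepsilon_t. \tag{1}$$

The noise $\varepsilon_t$ is independent of the past and has independent coordinates with positive variances. The nonzero entries of the $B_l$ are the edges of a time-invariant graph $\mathcal G$, which is assumed to be acyclic.

We observe $m$ independent series of lengths $n_1\ge\dots\ge n_m\ge2q+1$. Series $j$ is cut into $N_j=\lfloor n_j/(2q+1)\rfloor$ consecutive disjoint windows of length $2q+1$. Each window is one row of the data matrix, and $N=\sum_jN_j$.

In a window ending at time $t$, let $V$ be the nodes at time $t$, $W$ those at times $t-q,\dots,t-1$, and $U$ the remaining ones. For distinct $i,v\in V\cup W$ and $S\subseteq V\setminus\{i,v\}$, let $\rho(i,v\mid S)$ be the partial correlation of $i$ and $v$ given

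$$B=(S\cup W\cup U)\setminus\{i,v\}. \tag{2}$$

Adding earlier values of the process to $B$ does not change the conditional law of $(i,v)$. We write "rest" for $S=V\setminus\{i,v\}$.

The equivalence class of $\mathcal G$ consists of the time-invariant DAGs that respect time order and have the same skeleton and $v$-structures as $\mathcal G$. Its *completed graph* directs exactly those edges on which all members agree. Neighbors are taken within $V\cup W$, and distances are measured along edges within $V$. For a target $T\in V$ and a depth $d\ge1$, the *local graph* $\mathcal G_d(T)$ consists of the edges of the completed graph on $V\cup W$ that meet a node of $V$ at distance less than $d$ from $T$. It includes all lagged edges into $T$.

The Markov blanket of a node consists of its parents, its children and the other parents of its children. For $i\in V$, let $M_i$ be its blanket in the induced graph $\mathcal G[V]$. Let $L_i\subseteq W$ be the set of nodes on which the conditional mean of $M_i\cup\{i\}$ given the past depends. Each node of $L_i$ is a lagged parent of a node of $M_i\cup\{i\}$ or of one of their ancestors in $V$.

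### 2.2. The local search

Table 1 adapts the blanket-by-blanket search of Wang et al. (2014). Time order is used as in Deng, Geng and Li (2013), and R1–R3 are the rules of Meek (1995). A test *accepts* when it reports conditional independence.

**Table 1.** Local search to depth $d$.

> **To visit $i\in V$:**
>
> (a) Let $\hat M_i$ contain those $v\in V\setminus\{i\}$ for which the test $(i,v\mid\text{rest})$ rejects. For the other $v\in V\setminus\{i\}$, put $S_{iv}=\hat M_i$.
>
> (b) For each $v\in\hat M_i\cup W$, look for $S\subseteq\hat M_i\setminus\{v\}$ such that the test $(i,v\mid S)$ accepts. If there is one, call it $S_{iv}$. Otherwise declare $v$ a neighbor of $i$.
>
> **Main loop:**
>
> 1. Starting from $T$, visit the nodes of $V$ at distance less than $d$, breadth first. Call this set $\mathcal K_0$.
> 2. Form the undirected graph $P$ of all edges found so far. Direct the edges between $W$ and $V$ forward in time.
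> 3. Orient an undirected edge $a-b$ *with both ends visited* as $a\to b$ by the rules below. Exhaust R0 first, and then R1–R3 in a fixed order.
>    - R0: $b$ has a neighbor $v\ne a$ that is not adjacent to $a$, and $b\notin S_{av}$.
>    - R1: $c\to a$ for some $c$ not adjacent to $b$.
>    - R2: $a\to c\to b$ for some $c$.
>    - R3: $a-c\to b$ and $a-c'\to b$ for visited nonadjacent $c,c'$.
> 4. Let $\mathcal K$ consist of $\mathcal K_0$ and all nodes joined to it by undirected paths of $P$. If all of $\mathcal K$ has been visited, return the edges of $P$ that meet $\mathcal K_0$. Otherwise visit the rest of $\mathcal K$ and go to step 2.

### 2.3. Sample size for recovering the local graph

Let $\mathcal R$ be the set of nodes visited when each test $(i,v\mid S)$ is replaced by $d$-separation given $(S\cup W)\setminus\{v\}$ in $\mathcal G[V\cup W]$. This set is determined by $\mathcal G$, $T$ and $d$. We use three conditions, with $k\ge1$ and $0<\lambda\le1$.

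**(A1)** Every Markov blanket in $\mathcal G$ has at most $k$ nodes.

**(A2)** For $i\in\mathcal R$, $|M_i|\le s$ and $|M_i|+|L_i|\le k$.

**(A3)** For $i\in\mathcal R$ and $v\in M_i$, $|\rho(i,v\mid\text{rest})|\ge\lambda$. Moreover, for $i\in\mathcal R$, $v\in M_i\cup W$ and $S\subseteq M_i\setminus\{v\}$, we have $|\rho(i,v\mid S)|\ge\lambda$ whenever

- $v$ is adjacent to $i$, or
- $i$ and $v$ have a common neighbor $c\in\mathcal R$ that is a collider in $S$, or a noncollider outside $S$, on the path $(i,c,v)$.

Condition (A3) is a local form of restricted strong faithfulness [Uhler et al. (2013)]. It concerns only $d$-connected pairs. Hence every faithful model (1) satisfies the three conditions for some $k$, $s$ and $\lambda$. Edges that do not meet $\mathcal R$ may be arbitrarily weak, except as needed for the first requirement of (A3).

**Theorem 1.** *Assume (A1)–(A3), and run the search of Table 1 with the test of Section 3. If*

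$$N\ge C\left\{\frac{s+\log(pq/\delta)}{\lambda^2}+\frac{k^2+k\log(pq)}{\lambda}\right\}, \tag{3}$$

*then with probability at least $1-\delta$ it visits exactly $\mathcal R$ and returns $\mathcal G_d(T)$.*

Long contemporaneous paths can make $L_i$ large. In that case (A2) can be exchanged for a condition on a single window. Let $\Theta$ be the inverse of $\operatorname{Cov}(V\cup W\mid U)$, rescaled to have unit diagonal.

**Corollary 1.** *Assume (A1), (A3) and $\Theta\succeq\kappa^{-1}I$. Then $\mathcal G_d(T)$ can be recovered with probability at least $1-\delta$ if (3) holds with $s=0$ and with $\lambda/(k\kappa)$ in place of $\lambda$.*

The matrix $\Theta$ describes only $q+1$ steps of (1) from a fixed start. Thus $\kappa$ can stay bounded while the mixing time tends to infinity.

### 2.4. An illustrative example

Consider seven series linked at each time by the following equations, where $\varepsilon(\sigma^2)$ denotes a fresh noise term of variance $\sigma^2$:

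$$\begin{aligned}
a&=\tfrac12x+\varepsilon(\tfrac34), & b&=\varepsilon(1), & T&=\tfrac12(a+b)+\varepsilon(\tfrac12),\\
a'&=\tfrac12T+\varepsilon(\tfrac34), & b'&=\tfrac23T-\tfrac13a'+\varepsilon(\tfrac23), & x'&=\tfrac12a'+\varepsilon(\tfrac34).
\end{aligned}\tag{4}$$

The series $x$ has only lagged parents, and its noise variance is $1-\mu$. Further series may be present, but there are no other contemporaneous edges.

For $d=1$ the search visits $T$ and then $a,b,a',b'$. Rule R0 gives $a\to T\leftarrow b$, rule R1 gives $T\to a'$ and $T\to b'$, and the search stops. Section S.4 shows that (A3) holds with $\lambda=c\mu$ for small $\mu$.

If instead $x$ is standard white noise, a covariance calculation shows that $(x,a,b,T)$ and $(x',a',b',T)$ have the same law. The two sides are independent given $T$, so exchanging them preserves the joint law. To tell the causes of $T$ from its effects, a procedure must therefore detect that $x$ is predictable.

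## 3. A conditional independence test without mixing conditions

### 3.1. Weighted least squares with stationary Gaussian regressors

Put $K=4k$ and $h_j=\lceil N_j/(4K)\rceil$. Let $I_0$ consist of the first $\min(N_j,Kh_j)$ rows of series $j$, for each $j\le\min(K,m)$. Then $|I_0|\le N/4+K^2$. Define

$$\langle f,g\rangle_*=\sum_{l\notin I_0}f_lg_l+\frac1N\sum_{l\in I_0}f_lg_l,$$

with norm $\|\cdot\|_*$. The rows in $I_0$ act as a ridge penalty adapted to the unknown geometry of the regressors.

**Proposition 1.** *Let $(z_l)$ be a centered stationary Gaussian process of dimension at most $K$. Suppose that, for a filtration $(\mathcal H_l)$, $z_l$ is $\mathcal H_{l-1}$-measurable, and $\varepsilon_l\sim N(0,1)$ is $\mathcal H_l$-measurable and independent of $\mathcal H_{l-1}$. Stack independent copies of lengths $N_1\ge\dots\ge N_m$ into a matrix $Z$ and a vector $\varepsilon$. With probability at least $1-\delta$, for all $b$,*

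$$\langle\varepsilon,Zb\rangle_*^2\le C\{K^2+K\log N+\log(1/\delta)\}\,\|Zb\|_*^2 .$$

No assumption is made on the spectral measure of $(z_l)$.

### 3.2. The test for Gaussian DAG models

Regress each of $i$ and $v$ on the set $B$ in (2), minimizing $\|\cdot\|_*$ over coefficient vectors with at most $2k$ nonzero entries. With residuals $\hat\varepsilon^i$ and $\hat\varepsilon^v$, put

$$\hat\rho(i,v\mid S)=\frac{\langle\hat\varepsilon^i,\hat\varepsilon^v\rangle_*}{\|\hat\varepsilon^i\|_*\|\hat\varepsilon^v\|_*},$$

where $0/0=0$. The test rejects when $|\hat\rho|\ge\lambda/2$. Correlating two sparse regression residuals is the method of Ren et al. (2015) for independent observations.

**Theorem 2.** *Suppose that the population regressions of $i$ and $v$ on $B$ each have at most $2k$ nonzero coefficients. With probability at least $1-\delta$,*

$$|\hat\rho(i,v\mid S)-\rho(i,v\mid S)|\le C\left\{\sqrt{\frac{\log(1/\delta)}{N}}+\frac{k^2+k\log(pq)}{N}\right\}.\tag{5}$$

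## 4. Optimality of the sample size

**Theorem 3.** *Let $m=d=1$, $s\ge4$, $p\ge\max(k,4)$ and $\lambda\le c$. If the length $n$ of the series satisfies*

$$n\le c\left\{\frac{\log p}{\lambda^2}+\frac{k^2+k\log p}{\lambda}\right\},\tag{6}$$

*then every estimator of $\mathcal G_1(T)$ errs with probability at least $1/4$ under some model (1) satisfying (A1)–(A3).*

For fixed $q$ and $\delta<1/4$, and $4\le s=O(\log p)$, the bounds (3) and (6) agree up to a constant factor.

If each series supplies only one window, the residuals in Theorem 2 are independent of the whole design matrix. A $\chi^2_K$ tail bound then replaces Proposition 1, and $k^2$ disappears from (3). This term is therefore caused by serial dependence.

## 5. Discussion

For sparse Gaussian DAG models, stationarity allows the local graph to be recovered from a sample whose size does not depend on the mixing time. The nuisance regressions enter (3) through $1/\lambda$ rather than $1/\lambda^2$, because their errors affect $\hat\rho$ only at second order.

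The results have the following limits. The oracle theorem of Deng, Geng and Li is distribution-free, whereas our finite-sample bounds use Gaussianity. The procedure takes $k$ and $\lambda$ as inputs, and each best-subset regression examines $(pq)^{O(k)}$ subsets. We do not claim optimal dependence on $q$, or on $s$ when $s\gg\log p$. The lower bound is proved at depth one, and its quadratic term uses very unequal noise variances. Smaller samples may suffice when coefficients and variances are bounded.

## Supplementary material: proofs

We use four published results.

- **Quadrature** [Richter (1957)]. Given a finite positive measure and $R$ integrable real functions, some positive measure with at most $R$ atoms gives the same $R$ integrals.
- **Small balls** [Carbery and Wright (2001)]. A nonzero real polynomial $Q$ of degree at most two in independent normal variables satisfies $\Pr(|Q|\le\epsilon\|Q\|_{L^2})\le C\epsilon^{1/2}$.
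- **Self-normalization** [Abbasi-Yadkori, Pál and Szepesvári (2011)]. Let $z_l$ be predictable, let $\varepsilon_l$ be adapted and conditionally standard normal, and let $A_0\succ0$ be known at the start. Put $A=A_0+\sum z_lz_l^\top$. With probability at least $1-\delta$,
 $$\Big\|A^{-1/2}\sum z_l\varepsilon_l\Big\|^2\le\log\frac{\det A}{\det A_0}+2\log(1/\delta).$$
- **Orientation** [Meek (1995)]. Start from the skeleton and $v$-structures of a finite DAG. Applying R1–R3, with no restriction to visited nodes, until none applies gives the completed graph of its Markov equivalence class.

### S.1. Proof of Proposition 1

A minor of $Z$ is a polynomial in Gaussian variables, so it vanishes with probability zero or one. Hence a fixed set of columns is almost surely a basis of the column space. Keeping only these, we may assume that $Z$ has full column rank $\ell$, where $1\le\ell\le\min(K,N)$. Let $Z_0$ consist of the rows in $I_0$.

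**Lemma 1.** *With probability at least $1-\delta$,*

$$\log\frac{\det Z^\top Z}{\det Z_0^\top Z_0}\le C\{K^2+K\log N+\log(1/\delta)\}.$$

*Proof. Step 1: a finite harmonic representation.* Let $F$ be the spectral measure of $(z_l)$. Write its density with respect to $\operatorname{tr}F$ as a sum of $\ell$ matrices $ww^*$, using the columns of its square root. Quadrature gives $R\le N\ell^2$ frequencies $\omega_a$ and vectors $w_a\in\mathbb C^\ell$ such that

$$\mathbb E\,z_{l+h}z_l^\top=\sum_{a=1}^R2\operatorname{Re}(e^{\mathrm ih\omega_a}w_aw_a^*),\qquad0\le h<N_1.$$

The lemma concerns only the law of $Z$. We may therefore take row $l$ of series $j$ to be

$$\sum_a\big(\xi_{ja}e^{\mathrm il\omega_a}w_a^\top+\bar\xi_{ja}e^{-\mathrm il\omega_a}\bar w_a^\top\big),$$

where the $\xi_{ja}$ are independent standard complex normal variables.

Thus $Z=E\operatorname{diag}(\xi)H$, with at most $2N^2\ell^2$ middle indices $(j,a,\pm)$. The matrix $E$ is block diagonal over the series, with entries $e^{\pm\mathrm il\omega_a}$. The diagonal factor has entries $\xi_{ja},\bar\xi_{ja}$, and $H$ has rows $w_a^\top,\bar w_a^\top$. For a set $I$ of $\ell$ rows, the Cauchy–Binet formula gives

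$$\det Z_I=\sum_{|J|=\ell}c(I,J)\,\xi_J,\qquad c(I,J)=\det E_{I,J}\det H_J,\tag{7}$$

where $\xi_J$ is the product of the diagonal entries indexed by $J$. Let $c_*=\max|c(I,J)|>0$, and let $c_0$ be the same maximum restricted to $I\subseteq I_0$.

*Step 2: $c_*\le3^{4K^2}c_0$.* Take $(I,J)$ attaining $c_*$. Each series contributes equally many elements to $I$ and to $J$, and at most $\ell$ series contribute. Moving these blocks, in order, to the longest series preserves $|c(I,J)|$. So we may assume that only series $j\le K$ occur.

We now use an extrapolation argument of Turán type; compare Chen et al. (2016). Consider a row $l\in I\setminus I_0$ of series $j$. Write $l=l_0+h_j\alpha$ with $1\le l_0\le h_j$, so that $K\le\alpha\le4K$. Let $y_1,\dots,y_g$, where $g\le K$, be the numbers $e^{\pm\mathrm ih_j\omega_a}$ belonging to the columns of $J$ in this series. The Newton polynomial interpolating $y^\alpha$ at these points is

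$$\sum_{b=0}^{g-1}\mathsf h_{\alpha-b}(y_1,\dots,y_{b+1})\prod_{a\le b}(y-y_a),$$

where the complete homogeneous polynomial $\mathsf h_{\alpha-b}$ has $\binom\alpha b$ terms. All $|y_a|=1$, so the absolute values of the coefficients of this polynomial in $y$ sum to at most $\sum_b\binom\alpha b2^b\le3^{4K}$.

On the columns $J$, row $l$ of $E$ is therefore a combination of the rows $l_0+bh_j$, $0\le b<g$, with coefficients of total modulus at most $3^{4K}$. These rows lie in $I_0$. Expanding the determinant row by row proves the claim.

*Step 3: the numerator.* Since $\mathbb E|\xi_J|^2\le2^\ell$, (7) gives

$$\mathbb E\det Z^\top Z=\sum_I\mathbb E|\det Z_I|^2\le N^\ell(2N^2\ell^2)^{2\ell}2^\ell c_*^2.\tag{8}$$

*Step 4: the denominator.* Let $\xi$ be standard complex normal. The small-ball bound, applied to the real or imaginary part, and equivalence of norms on $\mathbb C^4$ give

$$\mathbb E\big|b_0+b_1\xi+b_2\bar\xi+b_3|\xi|^2\big|^{-1/4}\le C\big(\max_a|b_a|\big)^{-1/4}.\tag{9}$$

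Take $(I,J)$ attaining $c_0$. The monomial $\xi_J$ involves $g\le\ell$ independent variables $\xi_1,\dots,\xi_g$, each through one factor $m_a\in\{\xi_a,\bar\xi_a,|\xi_a|^2\}$. Put $Q_0=\det Z_I$. Let $Q_a$ be the coefficient of $m_a$ when $Q_{a-1}$ is expanded in $1,\xi_a,\bar\xi_a,|\xi_a|^2$.

Integrating over $\xi_a$ and using (9) gives $\mathbb E|Q_{a-1}|^{-1/4}\le C\,\mathbb E|Q_a|^{-1/4}$. All monomials in (7) have degree $\ell$, so $Q_g$ is the constant $c(I,J)$. Hence

$$\mathbb E|\det Z_I|^{-1/4}\le C^\ell c_0^{-1/4}.\tag{10}$$

Finally, $\det Z_0^\top Z_0\ge|\det Z_I|^2$. Apply Markov's inequality to (8) and (10), and use Step 2. ∎

To prove the proposition, reveal first the rows in $I_0$ and then the remaining rows, keeping time order within each series. The series are independent, so the martingale structure is preserved. Apply self-normalization to the remaining rows with $A_0=Z_0^\top Z_0/N$, which is positive definite almost surely by (10). Here $b^\top Ab=\|Zb\|_*^2$ and $A\preceq Z^\top Z$. So, with probability at least $1-\delta$, for all $b$,

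$$\Big(\sum_{l\notin I_0}\varepsilon_lz_l^\top b\Big)^2\le\Big\{\ell\log N+\log\frac{\det Z^\top Z}{\det Z_0^\top Z_0}+2\log\frac1\delta\Big\}\|Zb\|_*^2 .$$

By the Cauchy–Schwarz inequality, the squared contribution of the rows in $I_0$ is at most $N^{-1}\|\varepsilon\|^2\|Zb\|_*^2$. Also $\|\varepsilon\|^2\le2N+3\log(1/\delta)$ with probability at least $1-\delta$. Combine these bounds with Lemma 1 and replace $\delta$ by $\delta/3$. ∎

### S.2. Proof of Theorem 2

Let $\Delta$ be the expression in braces in (5). Since $|\hat\rho-\rho|\le2$, we may assume that $\Delta$ is below a small absolute constant. Then $|I_0|\le N/2$, so the total weight $N_*$ of the rows is at least $N/2$.

Rescale $i$ and $v$ so that their population residuals $\varepsilon^i,\varepsilon^v$ have unit variance. Within a series, let $\mathcal H_{l-1}$ be generated by the variables $B$ of window $l$ and everything before that window. The residual pair of window $l$ is independent of $\mathcal H_{l-1}$ and is $\mathcal H_l$-measurable. In particular, the pairs are i.i.d. normal with correlation $\rho$.

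Let $Y$ be the data matrix of $B$. Apply Proposition 1 to both residuals and to each of the at most $(3pq+1)^K$ sets of at most $K$ columns. With probability at least $1-\delta/2$,

$$\max\{|\langle\varepsilon^i,Yb\rangle_*|,\ |\langle\varepsilon^v,Yb\rangle_*|\}\le\sqrt D\,\|Yb\|_*\tag{11}$$

for all $K$-sparse $b$, where $D=C\{k^2+k\log(pqN)+\log(1/\delta)\}$. Since $k\log N\le k^2+C\sqrt N$, we have $D/N\le C\Delta$.

Now $\hat\varepsilon^i=\varepsilon^i+Yb$ for some $K$-sparse $b$, and $\|\hat\varepsilon^i\|_*\le\|\varepsilon^i\|_*$ by minimality. Expanding the square and using (11) gives $\|Yb\|_*\le2\sqrt D$. The same holds for $v$. By (11) again, the weighted $2\times2$ Gram matrices of the fitted and the true residuals differ entrywise by at most $8D$.

By Bernstein's inequality, with probability at least $1-\delta/2$, the Gram matrix of the true residuals divided by $N_*$ is entrywise within $C\Delta$ of their correlation matrix. Normalizing by the diagonal gives (5). ∎

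### S.3. Proofs of Theorem 1 and Corollary 1

*Step 1: the tests.* For $i\in\mathcal R$, consider the queries $(i,v\mid\text{rest})$ with $v\in V\setminus\{i\}$, and the queries $(i,v\mid S)$ with $v\in M_i\cup W$ and $S\subseteq M_i\setminus\{v\}$. This is a nonrandom list of at most $p^2(q+1)(2^s+1)$ queries.

Given $U$, the density of $V\cup W$ is the product of the conditional densities of its nodes given their parents. For a query of the first kind, the factors containing $i$ or $v$ involve only these nodes and their blankets.

For a query of the second kind, integrate out the nodes of $V$ outside $S\cup\{i,v\}$. The factors belonging to $V$ merge into one factor, which involves only $M_i\cup\{i\}\cup L_i$. No other factor contains $i$, and the other factors containing $v$ involve only $v$ and its blanket.

In both cases the two regressions are $2k$-sparse. By Theorem 2, (3) and a union bound, with probability at least $1-\delta$ we have $|\hat\rho-\rho|<\lambda/2$ on the whole list. On this event every $d$-separation in the list is accepted, and every query named in (A3) is rejected.

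*Step 2: the visits.* Let $i\in\mathcal R$. The blanket property and (A3) give $\hat M_i=M_i$. By (A3), no true neighbor is discarded.

Suppose that $v\in M_i\cup W$ is not adjacent to $i$. Let $A$ consist of $W$, $i$, $v$ and their ancestors in $V$. This set is ancestral in $\mathcal G[V\cup W]$. By acyclicity it contains no common child of $i$ and $v$. The blanket of $i$ in $\mathcal G[A]$ therefore excludes $v$, and it lies in $(M_i\cap A)\cup W$. So the test with $S=(M_i\cap A)\setminus\{v\}$ accepts. Hence the neighbors of $i$ are found exactly.

Let $(a,b,v)$ be an unshielded triple with $a,b\in\mathcal R$. If $v\in M_a\cup W$, then (A3) shows that $b\notin S_{av}$ exactly when $b$ is a collider. Otherwise $b$ is a noncollider and $b\in M_a=S_{av}$. So R0 orients precisely those edges between visited nodes that belong to $v$-structures.

These conclusions also hold for the run with $d$-separations. By induction over the rounds, the two runs build the same graphs $P$ and visit the same set $\mathcal R$.

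*Step 3: every orientation is valid.* Fix any member of the equivalence class. Reversing the conclusion of R2 creates a cycle. Reversing that of R1 creates a $v$-structure containing $b\to a$. Reversing that of R3 forces the $v$-structure $c\to a\leftarrow c'$. In the last two cases R0 would already have oriented an edge that the rule assumes to be undirected. By induction, every arrow of $P$ belongs to the completed graph.

*Step 4: no orientation is missed.* In $\mathcal G[V\cup W]$, make $W$ a complete DAG, and add two nonadjacent nodes that are parents of every node of $W$. In any Markov equivalent DAG, the edges from the new nodes keep their direction. By R1, so do the edges from $W$ to $V$. The possible orientations within $V$ are thus exactly those in the equivalence class of $\mathcal G$. Derive the completed graph of this finite DAG by Meek's theorem, directing the edges from $W$ to $V$ immediately after the $v$-structures.

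At termination, every undirected edge of $P$ that meets $\mathcal K$ has both ends in $\mathcal K$, and both ends have been visited. Suppose the derivation directs such an edge, and let $a\to b$ be the first. Any edge at $a$ or $b$ that was directed earlier in the derivation is then directed in $P$, with the same direction by Step 3.

If $a\to b$ came from a $v$-structure, R1 or R2, the corresponding rule applies in $P$, a contradiction. Suppose it came from R3 with nodes $c,c'$. Then $c,c'\in V$, the triple $(c,a,c')$ is not a $v$-structure, and $P$ contains $c\to b\leftarrow c'$. There are three possibilities for the edges joining $a$ to $c$ and $c'$ in $P$.

- One points out of $a$. Then R2 applies.
- One points into $a$ and the other is undirected. Then R1 applies to the latter.
- Both are undirected. Then $c,c'\in\mathcal K$ and R3 applies.

Each contradicts the exhaustion of the rules. This proves Theorem 1. ∎

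*Proof of Corollary 1.* The off-diagonal entries of $\Theta$ are $-\rho(i,v\mid\text{rest})$. By (A1), each row has at most $k$ nonzero off-diagonal entries, and Theorem 2 applies to every pair. With probability at least $1-\delta$, all entries are estimated within $\epsilon=\lambda/(20k\kappa)$.

Set estimates of modulus at most $\epsilon$ to zero. The resulting symmetric matrix satisfies $\|\hat\Theta-\Theta\|\le2k\epsilon$. Hence

$$(1-\gamma)\Theta\preceq\hat\Theta\preceq(1+\gamma)\Theta,\qquad\gamma=\lambda/10.$$

These inequalities pass to Schur complements and principal submatrices. So every partial correlation computed from $\hat\Theta$ has error at most $2\gamma/(1-\gamma)<\lambda/2$. Use these estimates in the tests, and apply Steps 2–4. ∎

### S.4. Proof of Theorem 3

It suffices to treat the three terms of (6) separately. All models below have lag one, and unused series are independent standard white noises. We write TV for total variation distance.

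**The term $\lambda^{-2}\log p$.** Let $T_t=2\lambda X_{t-1,j}+\varepsilon_t$, with unit noise variance, where $j$ is one of the other $p-1$ series. These models satisfy (A1)–(A3). Each has Kullback–Leibler divergence at most $2n\lambda^2$ from the law in which $T$ is an independent white noise of variance $1+4\lambda^2$. By Fano's inequality, the error probability is at least $1/4$ when $n\le\log(p-1)/(20\lambda^2)$.

This settles $k<45$, where the other two terms are at most a constant times the first. From now on, let $r=\lfloor k/45\rfloor\ge1$.

**Reduction to the example.** We first verify (A3) for (4). No node of $\mathcal R=\{T,a,b,a',b'\}$ has a lagged parent. So every pair to be checked lies in $\{x,a\}$, in $\{a,b,T\}$, or in one of their mirror images. At $\mu=0$, the precision matrix of $(a,b,T)$ given the past is

$$\begin{pmatrix}3/2&1/2&-1\\1/2&3/2&-1\\-1&-1&2\end{pmatrix}.$$

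Conditioning on other current variables can only increase its diagonal entries. Hence the pairs $(a,T)$ and $(b,T)$ have nonzero partial correlation for every $S$, and so does $(a,b)$ when $T\in S$. The same argument applies to $(x,a)$ and to the mirror images. By continuity, these finitely many correlations stay away from zero for small $\mu$.

The only remaining case is $(a',b')$ with $S\subseteq\{x'\}$. Given the past, $\operatorname{Var}(T)=1-\mu/16$, and so

$$\operatorname{Cov}(a',b')=\tfrac14\{\operatorname{Var}(T)-1\}=-\mu/64 .$$

Conditioning on $x'$ multiplies this by $\operatorname{Var}(a'\mid x')/\operatorname{Var}(a')\ge c$. Thus (A3) holds with $\mu=C\lambda$. Taking $\lambda$ small, we may assume that $\mu\le1/800$.

The models below have at most $6r+9$ nonisolated series. A blanket spans at most three time points, so (A1) and (A2) hold.

Suppose that a mixture of such models is within TV distance $1/4$ of a law that is invariant under exchanging the primed and unprimed series. It is then within $1/2$ of its mirror image, in which every edge at $T$ is reversed. Any estimator therefore errs with probability at least $1/4$ under some model. It remains to construct two such mixtures.

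**The term $\lambda^{-1}k\log p$.** Put $p'=p-7$. We may assume that $p'\ge(10r)^4$, since otherwise $k\log p\le Ck^2$. We use a sparse mixture of the kind in Ren et al. (2015). Choose a uniform $r$-subset $J$ of the other $p'$ series, and put

$$x_t=\sqrt{\mu/r}\sum_{j\in J}X_{t-1,j}+\sqrt{1-\mu}\,\varepsilon_t .$$

The reference law makes $x$ a standard white noise independent of those series. It is invariant by Section 2.4. Let $J'$ be an independent copy of $J$. Gaussian integration, followed by comparison of the hypergeometric and binomial moment generating functions, gives

$$1+\chi^2=\mathbb E\Big(1-\frac{\mu|J\cap J'|}r\Big)^{-(n-1)}\le\mathbb E\,e^{2n\mu|J\cap J'|/r}\le\exp\Big(\frac{r^2}{p'}e^{2n\mu/r}\Big).$$

For $n\le r\log(p')/(4\mu)$ this is at most $e^{0.01}$, so $\mathrm{TV}<1/4$.

**The term $\lambda^{-1}k^2$.** We may assume that $\mu\ge r^{-3}$, since otherwise $k^2/\lambda\le C/\lambda^2$. Let $\mathsf B$ be the backshift operator, let $\nabla=1-\mathsf B$, and let $(\varepsilon_t)$ be standard white noise. The next lemma shows that $O(r)$ sinusoids can conceal a change of innovation variance for about $r^2/\mu$ steps.

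**Lemma 2.** *There are real polynomials $\phi,\psi$ of degree $r$, with no zeros in the closed unit disc and with $\psi(0)/\phi(0)=\sqrt{1-\mu}$, and a process*

$$g_t=\sum_{j=1}^{2r+1}\gamma_j\operatorname{Re}(\chi_je^{\mathrm it\omega_j})$$

*with the following property. Here the $\chi_j$ are standard complex normal variables, independent of each other and of $\varepsilon$. On any $n'\le r^2/(400\mu)$ consecutive times, the laws of $\phi(\mathsf B)^{-1}\varepsilon+g$ and $\psi(\mathsf B)^{-1}\varepsilon$ are within TV distance $1/10$.*

*Proof.* Put $P_\eta(\omega)=|1-e^{\mathrm i\omega}|^{2r}+\eta^{2r}$. By the Fejér–Riesz theorem, $P_\eta=|\phi|^2$ and $P_{\eta/2}=|\psi|^2$ on the unit circle, for real polynomials of degree $r$ that are positive at $0$ and have no zeros in the closed disc.

The ratio $P_\eta/P_{\eta/2}$ lies in $[1,4^r]$, and it is at least $2^r$ when $|\omega|\le\eta/2$. For $\eta\le1$, it follows that

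$$\log\frac{\phi(0)^2}{\psi(0)^2}=\frac1{2\pi}\int_{-\pi}^{\pi}\log\frac{P_\eta}{P_{\eta/2}}\,d\omega\ge\frac{r\eta}{10}.$$

The integral is continuous in $\eta$ and tends to zero with $\eta$. So some $\eta\le20\mu/r$ gives $\psi(0)^2/\phi(0)^2=1-\mu$.

In law, $\psi(\mathsf B)^{-1}\varepsilon=\phi(\mathsf B)^{-1}\varepsilon+\tilde g$, where $\tilde g$ is an independent Gaussian process with spectral density $(P_{\eta/2}^{-1}-P_\eta^{-1})/(2\pi)$. By quadrature, choose $g$ to have the same autocovariances as $\tilde g$ at lags $0,\dots,2r$. Then

$$\operatorname{Var}(\nabla^{2r}g_t)=\operatorname{Var}(\nabla^{2r}\tilde g_t)\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|1-e^{\mathrm i\omega}|^{4r}\eta^{2r}}{P_\eta P_{\eta/2}}\,d\omega\le\eta^{2r}.$$

Couple $g$ and $\tilde g$, independently of $\varepsilon$, so that $f=g-\tilde g$ vanishes at times $1,\dots,2r$. For $j\le r$ and $2r<t\le n'$, the difference $\nabla^jf_t$ is a $(2r-j)$-fold partial sum of $\nabla^{2r}f$. Therefore

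$$\|\nabla^jf_t\|_{L^2}\le2\eta^r\binom{n'}{2r-j}\le2\eta^r(en'/r)^{2r-j}.$$

Write $\phi(z)=\beta\prod_l(z_l-z)$. We have the identity

$$\phi(z)\phi(1/z)=\{(1-z)(1-1/z)\}^r+\eta^{2r}.$$

Comparing leading coefficients gives $\beta^2\prod_l|z_l|=1$, so $|\beta|\le1$. Evaluating at a zero gives $|1-z_l|^2=\eta^2|z_l|$, so $|1-z_l|\le2\eta$. The coefficient of $(1-z)^j$ in $\phi$ thus has modulus at most $\binom rj(2\eta)^{r-j}$. With $\vartheta=e\eta n'/r\le e/20$, we obtain

$$\|\phi(\mathsf B)f_t\|_{L^2}\le2\vartheta^r(1+2\vartheta)^r\le2\cdot5^{-r}.$$

Given $f$, adding it to $\phi(\mathsf B)^{-1}\varepsilon$ leaves the first $2r$ values unchanged and shifts the later standardized innovations by $\phi(\mathsf B)f_t$. Hence

$$\mathrm{TV}\le\tfrac12\,\mathbb E\Big\{\sum_{2r<t\le n'}(\phi(\mathsf B)f_t)^2\Big\}^{1/2}\le\sqrt{n'}\,5^{-r}\le\tfrac1{10},$$

where the last step uses $n'\le r^5/400$. ∎

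We now realize this construction in a fully observed model (1). Write $\phi_l,\psi_l$ for the coefficients of the two polynomials, put $\sigma=\sqrt{1-\mu}$, and let $0<\nu<1$. Attach to $x$ a vector of $r$ series

$$R_t=F(x_{t-1},R_{t-1})+\nu\zeta_t,\qquad F(x,R)=\Big(\frac{x-\sum_{l=1}^r\psi_lR^{(l)}}{\psi_0},\,R^{(1)},\dots,R^{(r-1)}\Big),$$

where $\zeta_t$ is standard white noise. Attach $R'$ to $x'$ in the same way, with noise $\zeta'$.

Add $2r+1$ complex series, each counted as two real series:

$$w_{t,j}=(1-\tau_j^2)^{1/2}e^{\mathrm i\omega_j}w_{t-1,j}+\xi_{t,j},\qquad\tau_j=\nu e^{-y_j},$$

where the $\xi_{t,j}$ are standard complex white noises. Finally, let

$$x_t=\sum_{l=1}^r(\psi_l-\sigma\phi_l)F_l(x_{t-1},R_{t-1})+\sigma(o_t+\varepsilon_t),\qquad o_t=\sum_j\gamma_j|\phi(e^{\mathrm i\omega_j})|\operatorname{Re}(e^{\mathrm i\theta_j}\tau_jw_{t-1,j}).$$

The mixture draws the parameters independently, with $\theta_j$ uniform on $[0,2\pi]$ and $y_j$ uniform on $[0,L]$.

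Put $u_t=F_1(x_t,R_t)$. Since $\sigma=\psi_0/\phi_0$, the vector $(u_t,R_t)$ evolves by a companion matrix of $\phi$. The vector $R'_t$ evolves by a companion matrix of $\psi$. Both matrices are stable and do not depend on $\nu$. The system is block triangular, so every parameter value defines a stationary model (1). In each of them, $x$ has noise variance $1-\mu$.

Apart from the unused series, the data at times $1,\dots,n$ are in one-to-one linear correspondence with the following three groups:

1. the seven series in (4) at times $1,\dots,n$, together with $R_1$ and $R_1'$;
2. $\zeta_t$, $\zeta'_t$ and $w_{t,j}-e^{\mathrm i\omega_j}w_{t-1,j}$, for $2\le t\le n$;
3. the variables $\nu w_{1,j}$.

This correspondence does not involve $(\theta,y)$. It commutes with the exchange of primed and unprimed series, which leaves $w$ fixed.

Fix $(\theta,y)$ and let $\nu\to0$. The autocovariances of $\tau_jw_{t,j}$ converge boundedly to those of a sinusoid $\chi_je^{\mathrm i(t-1)\omega_j}$. Its covariances with the noises tend to zero. Also $w_{t,j}-e^{\mathrm i\omega_j}w_{t-1,j}-\xi_{t,j}\to0$ in $L^2$. Group 1 is obtained from the $\tau_jw_{t,j}$ and the noises by fixed absolutely summable filters. Hence the covariance matrix of the three groups converges, and the limiting law has the following description.

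- Group 2 consists of independent noises and is independent of the other groups.
- Group 3 equals $(e^{y_j}\chi_j)_j$.
- We have $u=\phi(\mathsf B)^{-1}(\varepsilon+o)$, which has the law of $\phi(\mathsf B)^{-1}\varepsilon+g$. It depends on $\chi_j$ only through $\tilde\chi_j=e^{\mathrm i\theta_j}\chi_j$.
- We have $x=\psi(\mathsf B)u$ and $R_1=(u_0,\dots,u_{1-r})$. By (4), $x'-x/16$ is a white noise independent of $u$, and $R'_1-R_1/16$ consists of past values of this noise filtered by $\psi(\mathsf B)^{-1}$.

Thus group 1 is a fixed linear function of $u_{1-r},\dots,u_n$ and the noises in (4). The limiting covariance is nonsingular. Indeed, given $\chi$, the vector $(u_{1-r},\dots,u_n)$ is nondegenerate and is in one-to-one correspondence with $(R_1,x_1,\dots,x_n)$. The other six series and $R'_1$ have their own independent nondegenerate noise. The Gaussian laws therefore converge in TV. By dominated convergence, so do their mixtures over $(\theta,y)$.

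In the limiting mixture, $\tilde\chi$ is independent of $(\theta,y)$, and group 3 equals $(e^{y_j-\mathrm i\theta_j}\tilde\chi_j)_j$. Conditional on groups 1 and 2 and on $\tilde\chi$, its law is within TV distance $\sum_j|\log|\tilde\chi_j||/L$ of the law of $(e^{y_j-\mathrm i\theta_j})_j$. So, at a cost of $Cr/L$, we may make group 3 independent of the other groups.

If $n\le r^2/(800\mu)$, then $n+r\le r^2/(400\mu)$. At a further cost of $1/10$, Lemma 2 lets us replace $u$ by $\psi(\mathsf B)^{-1}\varepsilon$. Then $x$ is standard white noise, and $R_1,R'_1$ are the same function of the pasts of $x$ and $x'$, respectively. By Section 2.4, the resulting law is invariant under the exchange.

Choose $L$ large and then $\nu$ small, so that the total TV distance is below $1/4$. This gives the term $k^2/\lambda$ and completes the proof. ∎
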